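# A short proof and a correction of the BIC γ-selector theorem for L₁-regularized logistic models

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhao et al. (2012) tune an $L_1$-regularized logistic model by the Bayesian Information Criterion (BIC), evaluated at the regularized estimates. Their theorem states that this rule asymptotically selects the smallest correct model on the regularization path. For the whole path the statement is false: in a regular example with two covariates it fails with probability at least $1/2-o(1)$. Their argument reaches only tuning parameters $\gamma=o(\sqrt{n\log n})$. This paper gives a short proof of a corrected theorem that contains that case. Suppose that the dimension is fixed, the observations are i.i.d., and the Fisher information is finite and nonsingular. Then almost surely, for large $n$, the selected model is correct and is no larger than any model that the path presents below a certain constant multiple of $\sqrt{n\log n}$. The proof uses one concavity inequality and the strong law of large numbers. It also covers dependent spike trains with bounded, nondegenerate covariates. In the i.i.d. setting, the statement for the whole path becomes true if each model is refitted before it is scored.

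## 1 Introduction

Detecting interactions among recorded neurons can be posed as variable selection in a logistic regression. An $L_1$ penalty reduces the search to a path of models indexed by a tuning parameter $\gamma$, from which one model must be chosen. Zhao et al. (2012) choose it by minimizing BIC along the path, and call this rule the BIC $\gamma$-selector. Their theorem says that, asymptotically, the chosen model contains every true covariate and is the smallest such model on the path.

Several related results are known. Qian and Wu (2006) proved strong consistency of BIC for unpenalized binomial regression through a law of the iterated logarithm. Wang et al. (2007) and Zhang et al. (2010) studied BIC as a tuning rule for nonconcave penalties. Fan and Tang (2013) treated generalized linear models of growing dimension, assuming that some tuning parameter gives the true model. For the lasso with BIC in fixed dimension, their Proposition 1 requires that parameter to be $o(\sqrt{n\log n})$.

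These arguments pass through the maximum likelihood estimates (MLEs) of the submodels. They need a bound on the likelihood ratio of overfitted models, a separate bound for underfitted models and, when there is a penalty, a comparison of penalized with unpenalized fits. Zhao et al. (2012) follow this plan, using six results quoted from other papers.

This paper makes three points. First, most of that plan can be dropped. If every fit is measured against the single full-model MLE, the likelihood lost at $\gamma$ obeys a deterministic bound. No submodel MLE, convergence rate, chi-squared limit or iterated logarithm is needed. The resulting theorem compares the selected model with all models that occur below a constant multiple of $\sqrt{n\log n}$. This includes the whole range that the original argument reaches, with an almost sure conclusion and fewer assumptions.

Second, the theorem as printed places no restriction on $\gamma$. I do not prove that version, because it is false. Even the restriction $\gamma=o(n)$ does not rescue it.

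Third, in the i.i.d. setting, the same concavity inequality proves the unrestricted statement for BIC computed from refitted models.

The tools are standard. Extending a local quadratic bound by concavity is the device of Hjort and Pollard (1993). Comparing the penalized objective at two points gives the "basic inequality" of lasso theory (Bühlmann and van de Geer 2011). A BIC centred at the full-model estimate appears, for a quadratic approximation of the loss, in Wang and Leng (2007).

Section 2 states the corrected theorem, Section 3 gives the counterexamples, and Section 4 discusses refitting. All proofs are in the Appendix.

## 2 Methods

### 2.1 Logistic framework

We observe $(x_i,y_i)$ for $i=1,\dots,n$, with $y_i\in\{0,1\}$, $x_i\in\mathbb R^P$ and $P$ fixed. Given $x_i$ and the earlier observations, $y_i=1$ with probability $\sigma(x_i^\top\beta^*)$, where $\sigma(t)=1/(1+e^{-t})$. The log-likelihood is the concave function

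$$l(\beta)=\sum_{i=1}^n\Big[y_ix_i^\top\beta-\log\big(1+e^{x_i^\top\beta}\big)\Big].$$

Throughout, $\|\cdot\|$ is the $L_1$ norm. We assume that the following two conditions hold almost surely.

**(R1)** $\nabla l(\beta^*)=o(n)$.

**(R2)** For some constant $c>0$ and all large $n$, we have $-v^\top\nabla^2l(\beta)\,v\ge 2cn\|v\|^2$ for all $v$ and all $\beta$ with $\|\beta-\beta^*\|\le2$.

Lemma 1 in the Appendix derives both from the strong law of large numbers in either of two settings.

**(I)** The observations are i.i.d., and the Fisher information at $\beta^*$ is finite and positive definite.

**(II)** The covariates are uniformly bounded, and almost surely the smallest eigenvalue of $n^{-1}\sum_i x_ix_i^\top$ eventually exceeds a positive constant.

Setting (I) is part of conditions (A)–(C) of Fan and Li (2001). Zhao et al. (2012) assume those conditions together with conditions (C.1)–(C.14) of Qian and Wu (2006), which are not needed here. Setting (II) allows fixed designs, and also covariates that depend on past responses, such as spike histories.

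### 2.2 The L₁-regularized path

Let $J$ be the set of penalized coordinates, which usually excludes the intercept. For $\gamma\ge0$, let

$$\hat\beta(\gamma)=\arg\max_\beta\Big\{l(\beta)-\gamma\sum_{j\in J}|\beta_j|\Big\}.\tag{1}$$

The model presented at $\gamma$ is $M(\gamma)=\{j:\hat\beta_j(\gamma)\ne0\}$, and its size is $d(\gamma)=|M(\gamma)|$. The *true* model is the support of $\beta^*$. A model is *correct* if it contains the true model, and *wrong* otherwise.

### 2.3 BIC and the choice of tuning parameter

Given a search set $\Gamma\subseteq[0,\infty)$, the BIC $\gamma$-selector returns a minimizer $\hat\gamma$ over $\Gamma$ of

$$BIC(\gamma)=-2l(\hat\beta(\gamma))+d(\gamma)\log n.\tag{2}$$

The set $\Gamma$ may be a grid, an interval or all of $[0,\infty)$, and it may depend on the data.

**Theorem 1** *Assume (R1) and (R2), and put $g_n=\sqrt{(c/2)\,n\log n}$. Almost surely, for all large $n$, the following holds for every $\Gamma$ that meets $[0,g_n)$ and every minimizer $\hat\gamma$ of BIC over $\Gamma$:*

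$$M(\hat\gamma)\text{ is correct,}\qquad\text{and}\qquad d(\hat\gamma)\le d(\gamma)\ \text{ for all }\gamma\in\Gamma\cap[0,g_n).$$

*In particular, if $\Gamma\subseteq[0,g_n)$, the selector returns a correct model of smallest size among all the models $M(\gamma)$, $\gamma\in\Gamma$.*

The last sentence is the conclusion of Zhao et al. (2012), and it applies whenever $\sup\Gamma=o(\sqrt{n\log n})$. For $\Gamma=[0,\infty)$ the selected model is still correct. It is also the smallest correct model on the whole path whenever a correct model of that size occurs below $g_n$.

The idea of the proof is as follows. If the penalty moves the estimate a distance $r\le1$ from the MLE, the loss of log-likelihood is at least $cnr^2$ and at most $\gamma r$. The loss is therefore at most $\gamma^2/(cn)$. For $\gamma<g_n$, this changes BIC by less than the price of one parameter.

## 3 Counterexamples

### 3.1 Setup

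Take the linear predictor $\alpha+\beta_1u+\beta_2z$, with $\beta_1$ and $\beta_2$ penalized. The true parameter is

$$(\alpha^*,\beta_1^*,\beta_2^*)=(-\log9,\ \log3,\ 0).$$

The covariates fall into three cells.

| Cell $k$ | $(u,z)$ | Probability that $y=1$ |
|---|---|---|
| 0 | $(0,0)$ | $1/10$ |
| 1 | $(1,0)$ | $1/4$ |
| 2 | $(2,2)$ | $1/2$ |

One may read $u$ and $z$ as the spike counts of two input neurons in the preceding two bins, with one response per independent trial. Only the first neuron affects the response. Let $n_k$ be the number of observations in cell $k$.

The three vectors $(1,u,z)$ are linearly independent. So if the cells are sampled i.i.d. with positive probabilities, settings (I) and (II) both apply, and conditions (A)–(C) hold.

For (C.1)–(C.14) I rely on the description given by Zhao et al. (2012), not on an item-by-item check. The link is logit, no observation dominates, and the likelihood is regular. Those conditions enter their proof only through four lemmas, and the Appendix confirms the conclusions of all four for these i.i.d. designs.

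### 3.2 Results

Say that the selector *fails on* $\Gamma$ if the true model equals $M(\gamma)$ for some $\gamma\in\Gamma$, yet every minimizer of BIC over $\Gamma$ gives the full model.

**Theorem 2** *Consider the model of Section 3.1.*

*(a) If the cells are i.i.d. with probabilities $(\frac12,\frac14,\frac14)$, the selector fails on $[0,\infty)$ with probability at least $\frac12-o(1)$.*

*(b) If the cells are i.i.d. with probabilities $(\frac12,\frac8{25},\frac9{50})$, the selector fails on $[0,n^{4/5}]$ with probability at least $\frac12-o(1)$.*

*(c) For a fixed design with $n_0=n/2+O(1)$ and $n_2=9n/50-n/\sqrt{\log n}+O(1)$, the probability that the selector fails on $[0,3\sqrt{n\log n}]$ has a positive lower limit.*

### 3.3 Conclusions from the counterexamples

Part (a) refutes the unrestricted theorem, whether it is read almost surely or in probability. Part (b) refutes the version with $\gamma=o(n)$. Part (c) shows that, under (R1) and (R2), the order of $g_n$ in Theorem 1 cannot be increased.

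The gap in the original proof is in its last paragraph. There a lemma of Park and Hastie (2007) is used to conclude that only the intercept survives once $\gamma$ exceeds a threshold of order $\sqrt{n\log\log n}$. The threshold in that lemma is the largest absolute component of the score *at the intercept-only fit*. The iterated logarithm bound concerns the score *at the true parameter*. In part (a) the threshold is asymptotic to $43n/320$, so the path continues far beyond the range that the proof treats.

The mechanism in part (a) is a failure of the irrepresentable condition (Zhao and Yu 2006; Rocha et al. 2009), which can keep the false covariate active under light penalties. Under heavy penalties the path does reach the true model, but by then shrinkage has cost too much likelihood for BIC to choose it.

## 4 Discussion

The practical message of Zhao et al. (2012) survives. Under (R1) and (R2), a search over the whole path eventually loses no true covariate, so the remaining errors are false positives.

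Minimality over the whole path can be restored by removing shrinkage from the criterion. Define

$$BIC^\circ(\gamma)=-2\max\{l(\beta):\operatorname{supp}\beta\subseteq M(\gamma)\}+d(\gamma)\log n.$$

**Theorem 3** *Assume (R2), and that $\nabla l(\beta^*)=o(\sqrt{n\log n})$ almost surely; both hold in setting (I). Almost surely, for all large $n$, every minimizer of $BIC^\circ$ over $[0,\infty)$ gives a correct model of smallest size on the whole path.*

This is the consistency theorem of Qian and Wu (2006) applied to the models on the path, and $BIC^\circ$ is a case of the proxy criterion of Fan and Tang (2013). It is included because Lemma 2 proves it in a few lines. The cost in practice is one unpenalized fit for each distinct model. All results here keep $P$ and $\beta^*$ fixed as $n$ grows.

## Appendix

The first lemma checks the conditions and contains all the probability behind Theorem 1. The second is deterministic.

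**Lemma 1** *Conditions (R1) and (R2) hold almost surely in settings (I) and (II).*

*Proof* The score is $\nabla l(\beta^*)=\sum_i(y_i-\sigma(x_i^\top\beta^*))x_i$. Its terms are i.i.d. with mean zero and finite variance in (I), and are bounded martingale differences in (II). The strong law gives (R1) in both cases.

For any $K$, the weight $\sigma'(x^\top\beta)$ has a lower bound $w>0$ on the compact set $\|x\|\le K$, $\|\beta-\beta^*\|\le2$. For such $\beta$,

$$-\nabla^2l(\beta)=\sum_i\sigma'(x_i^\top\beta)\,x_ix_i^\top\ \succeq\ w\sum_i x_ix_i^\top\mathbf 1\{\|x_i\|\le K\}.$$

In (II), taking $K$ to bound the covariates gives (R2). In (I), the matrix $E[xx^\top\mathbf 1\{\|x\|\le K\}]$ dominates $E[\sigma'(x^\top\beta^*)xx^\top\mathbf 1\{\|x\|\le K\}]$, which tends to the Fisher information as $K\to\infty$. It is therefore positive definite for some $K$, and the strong law gives (R2). ∎

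Let $\rho$ be the smallest of $1$ and the nonzero values $|\beta_j^*|$. Every $\beta$ with $\|\beta-\beta^*\|<\rho$ has a correct model as its support.

**Lemma 2** *Fix an outcome on which (R1) and (R2) hold. For all large $n$,*

$$l(b+v)\le l(b)+v^\top\nabla l(b)-cn\min(\|v\|^2,\|v\|)\qquad\text{if }\|b-\beta^*\|\le1,\tag{3}$$

*and in particular*

$$l(\beta^*+v)\le l(\beta^*)-\tfrac12c\rho n\|v\|\qquad\text{if }\|v\|\ge\rho.\tag{4}$$

*Proof* For $\|v\|\le1$, (3) is Taylor's formula with (R2). For $\|v\|>1$, the function $h(t)=l(b)+tv^\top\nabla l(b)-l(b+tv)$ is convex with $h(0)=0$, so $h(1)\ge\|v\|\,h(1/\|v\|)\ge cn\|v\|$.

For (4), take $b=\beta^*$. Then $\min(\|v\|^2,\|v\|)\ge\rho\|v\|$, while $\|\nabla l(\beta^*)\|\le\frac12c\rho n$ for large $n$ by (R1). ∎

By (4), $l$ tends to $-\infty$ at infinity. By (R2), the $x_i$ span $\mathbb R^P$, so $l$ is strictly concave. Hence (1) has a unique solution for every $\gamma$ once $n$ is large.

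**Proof of Theorem 1** Fix an outcome as in Lemma 2. Take $n$ so large that the lemma applies, $g_n\le cn$, and $(P+1)\log n\le c\rho^2n$. Let $\tilde\beta=\hat\beta(0)$ be the MLE, and put

$$D(\gamma)=l(\tilde\beta)-l(\hat\beta(\gamma))\ge0.$$

By (4), $\|\tilde\beta-\beta^*\|<\rho\le1$. So (3) applies at $b=\tilde\beta$, where the gradient vanishes.

Let $\gamma\in\Gamma\cap[0,g_n)$ and $r=\|\hat\beta(\gamma)-\tilde\beta\|$. Then

$$cn\min(r^2,r)\le D(\gamma)\le\gamma r.$$

The first inequality is (3). The second holds because the objective in (1) is at least as large at $\hat\beta(\gamma)$ as at $\tilde\beta$. Since $\gamma<cn$, they force $r<1$ and then $r\le\gamma/(cn)$. Thus

$$2D(\gamma)\le\frac{2\gamma^2}{cn}<\log n.$$

Adding $2l(\tilde\beta)$ to both sides of $BIC(\hat\gamma)\le BIC(\gamma)$ now gives

$$2D(\hat\gamma)+d(\hat\gamma)\log n<(d(\gamma)+1)\log n.\tag{5}$$

Both claims follow from (5). Since $D\ge0$ and sizes are integers, $d(\hat\gamma)\le d(\gamma)$. Also $2D(\hat\gamma)<(P+1)\log n\le c\rho^2n$, so $l(\hat\beta(\hat\gamma))>l(\beta^*)-\frac12c\rho^2n$. By (4), $\|\hat\beta(\hat\gamma)-\beta^*\|<\rho$, and $M(\hat\gamma)$ is correct. ∎

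**Proof of Theorem 2** All three designs belong to setting (II). Let $\bar y_k$ be the mean response in cell $k$, let $\pi_k$ be the fitted probability there, and put $R_k=n_k(\bar y_k-\pi_k)$. Then

$$\nabla l=(R_0+R_1+R_2,\ \ R_1+2R_2,\ \ 2R_2).$$

A parameter solves (1) exactly when $\partial l/\partial\alpha=0$ and, for $j=1,2$, the derivative $\partial l/\partial\beta_j$ lies in $[-\gamma,\gamma]$ and equals $\gamma\operatorname{sign}\beta_j$ if $\beta_j\neq0$.

The path is continuous, because the maximizer is unique and stays in the compact set $\{l\ge l(0)\}$. It is constant for large $\gamma$. Hence BIC is lower semicontinuous and attains its minimum on each of the three search sets.

*The selected parameter is small.* By Theorem 1, $\hat\beta_1(\hat\gamma)\ne0$ for large $n$, so $|\partial l/\partial\beta_1|=\hat\gamma$ at $\hat\beta(\hat\gamma)$. Everywhere, $-\partial^2l/\partial\beta_1^2\le\frac14\sum_iu_i^2\le n$. Moving $\beta_1$ uphill by $\hat\gamma/n$ therefore raises $l$ by at least $\hat\gamma^2/(2n)$. With (5), this gives $\hat\gamma^2/n\le2D(\hat\gamma)<4\log n$. So almost surely, for large $n$,

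$$\hat\gamma<2\sqrt{n\log n}.\tag{6}$$

*The start of the path is explicit.* Every triple $(\pi_0,\pi_1,\pi_2)\in(0,1)^3$ comes from exactly one parameter, namely

$$\alpha=\operatorname{logit}\pi_0,\qquad\beta_1=\operatorname{logit}\pi_1-\operatorname{logit}\pi_0,\qquad2\beta_2=\operatorname{logit}\pi_0-2\operatorname{logit}\pi_1+\operatorname{logit}\pi_2.$$

Choose

$$\pi_0=\bar y_0+\frac{\gamma}{2n_0},\qquad\pi_1=\bar y_1,\qquad\pi_2=\bar y_2-\frac{\gamma}{2n_2},$$

and let $F(\gamma)$ be the resulting value of $2\beta_2$. This choice gives $\nabla l=(0,\gamma,\gamma)$. Almost surely, uniformly for $\gamma\le n^{4/5}$, we have $(\pi_0,\pi_1,\pi_2)\to(\frac1{10},\frac14,\frac12)$, so that $\alpha\to-\log9$ and $\beta_1\to\log3>0$. In this range the chosen parameter is therefore $\hat\beta(\gamma)$ whenever $F(\gamma)\ge0$. Thus $M(\gamma)$ is the full model if $F(\gamma)>0$, and the true model if $F(\gamma)=0$.

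By (6), the selector fails whenever $F>0$ on $[0,2\sqrt{n\log n}]$ and the true model occurs somewhere in $\Gamma$. By the central limit theorem and the delta method, $\sqrt nF(0)$ converges in law to a centred normal variable $Z$ of positive variance. Moreover,

$$nF'(\gamma)=\frac{n}{2n_0\pi_0(1-\pi_0)}-\frac{n}{2n_2\pi_2(1-\pi_2)}.\tag{7}$$

*Part (a).* Here (7) tends to $\frac{100}9-8>0$, uniformly for $\gamma\le n^{4/5}$. So for large $n$, $F$ is positive on $[0,2\sqrt{n\log n}]$ as soon as $F(0)>0$. The probability of this tends to $\frac12$.

It remains to find the true model on the path. At the intercept-only fit, every $\pi_k$ equals the overall mean response, which tends to $19/80$. The derivatives $s_j=\partial l/\partial\beta_j$ at that fit satisfy, almost surely,

$$\frac{s_1}n\to\frac14\cdot\frac1{80}+\frac12\cdot\frac{21}{80}=\frac{43}{320},\qquad\frac{s_2}n\to\frac12\cdot\frac{21}{80}=\frac{42}{320}.$$

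For large $n$ we thus have $0<s_2<s_1$, and the intercept-only fit solves (1) exactly when $\gamma\ge s_1$. For all $\gamma$ slightly below $s_1$, continuity gives $\hat\alpha(\gamma)\ne0$ and $|\partial l/\partial\beta_2|<\gamma$, so $\hat\beta_2(\gamma)=0$. Since the solution is no longer the intercept-only fit, $\hat\beta_1(\gamma)\ne0$. Hence $M(\gamma)$ is the true model.

*Part (b).* Now both terms of (7) tend to $\frac{100}9$, and $nF'(0)=O_p(n^{-1/2})$. Since $\operatorname{logit}''(\frac12)=0$, we have $n^2F''(\gamma)\to\operatorname{logit}''(\frac1{10})<0$ uniformly for $\gamma\le n^{4/5}$. So for some $\kappa>0$, uniformly in that range,

$$F(\gamma)=F(0)+O_p(n^{-1/2})\,\frac\gamma n-(\kappa+o_p(1))\Big(\frac\gamma n\Big)^2.$$

On $[0,2\sqrt{n\log n}]$ this gives $\sqrt nF(\gamma)=\sqrt nF(0)+o_p(1)$, so $F$ is positive there with probability tending to $\frac12$. It also gives $n^{2/5}F(n^{4/5})\to-\kappa$ in probability. With probability tending to $\frac12$, then, $F$ is positive on the first interval and has a zero before $n^{4/5}$.

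*Part (c).* Uniformly for $\gamma\le3\sqrt{n\log n}$, (7) gives

$$nF'(\gamma)=\frac{100}9-\frac{2n}{n_2}+O_p\Big(\sqrt{\tfrac{\log n}{n}}\Big)=-\frac{\tau+o_p(1)}{\sqrt{\log n}},\qquad\tau=\frac{5000}{81}.$$

Hence $\sqrt nF(t\sqrt{n\log n})=\sqrt nF(0)-\tau t+o_p(1)$, uniformly for $0\le t\le3$. With probability tending to $\Pr(2\tau<Z<3\tau)>0$, this function of $t$ is positive on $[0,2]$ and has a zero in $(2,3)$. ∎

**Proof of Theorem 3** Put $s=\|\nabla l(\beta^*)\|$. Sums of i.i.d. centred variables with finite variance are almost surely $O(\sqrt{n\log\log n})$ (Hartman and Wintner 1941), so the hypothesis on $s$ holds in setting (I).

For large $n$ we have $s<cn$, and (3) at $b=\beta^*$ gives

$$\sup_\beta l(\beta)-l(\beta^*)\le\sup_{r\ge0}\big[sr-cn\min(r^2,r)\big]=\frac{s^2}{4cn}<\frac12\log n.\tag{8}$$

In a correct model of size $d$, the parameter $\beta^*$ is feasible, so $BIC^\circ+2l(\beta^*)$ lies in $\big((d-1)\log n,\ d\log n\big]$. In a wrong model, (4) shows that the same quantity is at least $c\rho^2n$, which exceeds $P\log n$ for large $n$. Thus $BIC^\circ$ prefers every correct model to every wrong one, and ranks correct models by size. Finally, the path contains a correct model, namely $M(0)$. ∎

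*Remark* In the i.i.d. examples of Section 3, the conclusions of Lemmas 1, 2, 4 and 5 of Zhao et al. (2012) all hold almost surely.

- The score at $\beta^*$ is $O(\sqrt{n\log\log n})$, by the Hartman–Wintner theorem.
- The eigenvalues of $-\nabla^2l(\beta^*)$ are of exact order $n$, by the strong law.
- The maximized log-likelihood of a correct model exceeds $l(\beta^*)$ by $O(\log\log n)$, by (8).
- That of a wrong model falls short of $l(\beta^*)$ by at least $c\rho^2n/2$, by (4), and by at most $-l(0)=n\log2$.
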